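# Limits of Closed Edge Estimation under an Unknown Blur

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bandlet thresholding denoises a geometric image blurred by an unknown kernel at a nearly minimax rate, without locating its edges. This article shows that the edges cannot in general be recovered as well, even without noise, and describes what is lost. Consider compactly supported images whose edges are smooth, closed, disjoint, and resolved at the radius $s$ of the blur. Two such edge sets can produce the same blurred image if and only if they differ by a smooth tangent-preserving displacement that is shorter than $2s$ and depends only on the tangent direction. The size of this ambiguity is then computed for bounded classes of $\mathrm C^\alpha$ images, $\alpha>2$, with one uniformly convex edge, a contrast bounded below, and a centered nonnegative kernel of small radius $s$. As the noise vanishes, the minimax risks for the edge and for the sharp image level off at the exact order $s^{\alpha+1}$.

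**Keywords:** Geometric images, unknown blur, edge estimation, identifiability, minimax lower bound

## Introduction

Consider a blurred image observed in Gaussian white noise,
$$Y=f+\varepsilon W,\qquad f=\tilde f*h .$$
The sharp image $\tilde f$ is $\mathrm C^\alpha$ away from a set of $\mathrm C^\alpha$ curves. The kernel $h$ is unknown and supported in a small disc of radius $s$.

Without blur, Korostelev and Tsybakov [1] locate the edges and deduce an estimator with the optimal quadratic risk $\varepsilon^{2\alpha/(\alpha+1)}$. Peyré, Le Pennec, Dossal and Mallat [2,3] reach this risk up to a logarithm in the presence of blur. They regard edge detection as ill suited to blurred images, and select a bandlet basis that only follows a direction of regularity. Their exponent cannot be improved. One may still hope for a stronger theorem, in which the estimator also returns the edges or the sharp image. Both are determined by $f$ when the kernel is known and the image has compact support.

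This article shows that no such theorem holds for an unknown kernel. Some convolutions move every edge while keeping it sharp. A suitably blurred disc is, for instance, exactly equal to a blurred image whose edge is a non-circular curve of constant width.

Theorem 1 proves that these moves are the only ambiguity of the edges. It concerns compactly supported images with smooth, closed, disjoint edges that are resolved at scale $s$, and it assumes nothing on the Fourier transforms of the kernels.

Theorem 2 measures the ambiguity under uniform $\mathrm C^\alpha$ bounds with $\alpha>2$, for a uniformly convex edge, a contrast bounded below, and centered nonnegative kernels. For small $s$, every estimator of the edge or of the sharp image has a maximal risk of at least $cs^{\alpha+1}$, whatever the noise level. This order is attained as $\varepsilon\to0$.

## 1. EDGES OF BLURRED GEOMETRIC IMAGES

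### 1.1 Geometrically Regular Images

An *edge set* $\Gamma$ is a nonempty finite union of disjoint simple closed $\mathrm C^2$ curves. Each curve is oriented counterclockwise, with outer normal $n$ and curvature $\kappa$.

A *sharp image* with edges $\Gamma$ is a compactly supported real function that is $\mathrm C^2$ up to the boundary in each component of $\mathbb R^2\setminus\Gamma$. Its jump $J$, the inner value minus the outer value, must vanish nowhere on $\Gamma$. Edge sets and sharp images are called *smooth* when $\mathrm C^2$ can be replaced by $\mathrm C^\infty$.

We write $B_s$ for the open disc of radius $s$ centered at $0$, and $\hat g(\xi)=\mathcal Fg(\xi)=\int g(x)e^{-i\xi\cdot x}dx$.

For a unit vector $\theta$, let
$$T_\Gamma(\theta)=\{x\in\Gamma:\ n(x)=\pm\theta\}.$$
The direction $\theta$ is *regular* if $\kappa\ne0$ on $T_\Gamma(\theta)$, and this set is then finite. By Sard's theorem and compactness, the regular directions form a dense open set.

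The edge set is *resolved at scale $s$* if it contains no straight segment and the following holds for every $\theta$. Each $x\in T_\Gamma(\theta)$ such that
$$x\cdot\theta\ \ge\ \max_{y\in\Gamma}y\cdot\theta-2s$$
has nonzero curvature and is at distance at least $4s$ from the other points of $T_\Gamma(\theta)$.

A convex curve with positive curvature and minimal width at least $4s$ is resolved. So is any smooth edge set whose curvature has only simple zeros, once $s$ is small enough. Otherwise, letting $s\to0$ would give a point of zero curvature on a supporting line, whereas a curve crosses its tangent at a simple zero of $\kappa$.

### 1.2 Displacement of Edges

Write $\theta=(\cos\vartheta,\sin\vartheta)$ and $\theta^\perp=(-\sin\vartheta,\cos\vartheta)$. For functions of $\theta$, a prime denotes the derivative in $\vartheta$. Let $\phi$ be a $\mathrm C^2$ function on the circle that is *odd*, which means that it takes opposite values at opposite points. Define
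$$\Phi(\xi)=|\xi|\,\phi(\xi/|\xi|),\qquad \tau(\theta)=\nabla\Phi(\theta)=\phi\,\theta+\phi'\,\theta^\perp,\qquad e=\phi+\phi'' .$$
Then $\tau$ is even, $e$ is odd, and $\tau'=e\,\theta^\perp$. We say that $\phi$ *displaces* $\Gamma_1$ onto $\Gamma_2$ if
$$\Psi(x)=x+\tau(n(x))$$
is a diffeomorphism from $\Gamma_1$ onto $\Gamma_2$.

The derivative of $\Psi$ with respect to arc length is the unit tangent multiplied by
$$\ell(x)=1+\kappa(x)\,e(n(x)), \tag{1}$$
so $\Psi$ preserves tangents. The factor $\ell$ is positive. Indeed it does not vanish, and it equals $1$ somewhere on each curve because the odd function $e$ has a zero.

A convex curve with positive curvature and support function $H$ is parametrized by $H\theta+H'\theta^\perp$. A displacement thus replaces $H$ by $H+\phi$. It preserves the width $H(\theta)+H(-\theta)$ in every direction.

### 1.3 Edge Estimation and Blind Deconvolution

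**Known kernel.** Goldenshluger and Zeevi [4] estimate a convex boundary from blurred and noisy data. Candès and Donoho [5] study the recovery of images with edges from Radon data. In both cases the operator is given.

**Unknown kernel.** Hall and Qiu [6] estimate a kernel from a known test pattern. Lane and Bates [7] argue that blind deconvolution is generically unique in two dimensions, because Fourier transforms rarely factor. Cho et al. [8] read projections of the kernel on straight step edges and align them by their centers of mass. This idea is used in section 4.3. Sarkar and Baichoo [9] show that the geometry of a junction remains identifiable in a model where the blur is not. These works do not classify the edges compatible with a blurred image in the model of [2], and we know of no earlier form of Theorems 1 and 2.

**Geometric and analytic tools.** The curves traced by $\tau$ are hedgehogs in the sense of [10]. Kobayashi [11] shows that the Fourier zeros of the indicator of a strictly convex domain reveal its width and the ratio of its opposite curvatures. Proposition 2 finds analogous invariants for blurred images with a variable contrast. Lemma 2 is a case of the transmission property of Fourier integral distributions [12], and is proved here directly. Lemma 4 follows the idea of Hörmander's localizations at infinity [13].

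## 2. CONVOLUTIONS THAT MOVE EDGES

In this section $\phi$ is odd and smooth. Let $U_t$ be the unitary operator on $\mathrm L^2$ with Fourier multiplier $e^{-it\Phi}$, and let $N_t$ be its convolution kernel. This distribution is real because $\Phi$ is odd.

### 2.1 Decay of the Kernel

**LEMMA 1.** *Let $\lambda>1$. In the region $|x|>\lambda|t|\,\|\tau\|_\infty$ the kernel $N_t$ is smooth, and for every multi-index $\nu$,*
$$|\partial^\nu N_t(x)|\le C_{\phi,\lambda,\nu}\,|t|\,|x|^{-3-|\nu|}.$$

*Proof.* Write $e^{-it\Phi}-1=-i\int_0^t\Phi\,e^{-it'\Phi}dt'$, and cut this function smoothly into the annuli $|\xi|\sim2^j$, $j\in\mathbb Z$. On the annulus $|\xi|\sim1$, the phase $(x\cdot\xi-t'\Phi(\xi))/|x|$ has bounded derivatives and a gradient of norm at least $1-1/\lambda$. After rescaling and $m$ integrations by parts, annulus $j$ contributes at most
$$C_m|t|\,2^{j(3+|\nu|)}(1+2^j|x|)^{-m}$$
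to $\partial^\nu N_t(x)$. Take $m>3+|\nu|$ and sum over $j$. ∎

### 2.2 Action on a Sharp Image

**LEMMA 2.** *Let $\tilde f$ be a smooth sharp image with edges $\Gamma_1$, and let $\phi$ displace $\Gamma_1$ onto $\Gamma_2$. Then $U_1\tilde f$ is smooth outside $\Gamma_2$ and up to $\Gamma_2$ from each side. Its jump at $\Psi(x)$ is $\ell(x)^{-1/2}J(x)$.*

*If $t\phi$ displaces $\Gamma_1$ for all $t$ in a compact interval, then each derivative of $U_t\tilde f$ off its edges is locally bounded, uniformly in $t$.*

*Proof.* The operator $U_1$ maps $\mathrm C_c^\infty$ into $\mathrm C^\infty$. With a partition of unity and a rotation, it is enough to treat
$$g(y,z)\,1_{\{z\le\gamma(y)\}},$$
where $g\in\mathrm C_c^\infty$ has a small support and the graph of $\gamma$ is an arc of $\Gamma_1$.

The Fourier transform of this function in $z$ is $e^{-i\eta\gamma(y)}a(y,\eta)$. Integrations by parts give an expansion
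$$a(y,\eta)\sim\sum_{j\ge1}a_j(y)\,\eta^{-j},\qquad a_1(y)=i\,g(y,\gamma(y)),$$
with the same coefficients for $\eta\to+\infty$ and $\eta\to-\infty$.

Write the full frequency as $\xi=(-p\eta,\eta)$. The full Fourier transform decays rapidly in the cone $|p|\ge2\|\gamma'\|_\infty+1$. Up to a smooth error, we may therefore insert a smooth compactly supported cutoff $\chi(p)$, equal to $1$ outside this cone, and restrict to $|\eta|\ge1$.

Since $\Phi$ is odd, $\Phi(-p\eta,\eta)=\eta\varphi(p)$ for both signs of $\eta$, where $\varphi(p)=\Phi(-p,1)$. The transformed function is thus, up to a smooth one,
$$\frac1{2\pi}\int_{|\eta|\ge1}e^{i\eta z}I(y,\eta)\,d\eta,\qquad I(y,\eta)=\frac{|\eta|}{2\pi}\iint e^{-i\eta S}a(w,\eta)\chi(p)\,dw\,dp,$$
where $S=\gamma(w)+p(y-w)+\varphi(p)$.

The critical points of $S$ in $(w,p)$ satisfy $p=\gamma'(w)$ and $y=w-\varphi'(p)$. The critical value is $\gamma_*(y)=\gamma(w)+\varphi(p)-p\varphi'(p)$. Since $\nabla\Phi(-p,1)=(-\varphi',\varphi-p\varphi')$, we have
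$$(y,\gamma_*(y))=\Psi(w,\gamma(w)).$$
Hence $dy/dw=\ell>0$, and there is at most one critical point. Its Hessian has determinant $\gamma''\varphi''-1=-\ell<0$, so its signature is zero.

The stationary phase expansion with parameters [13, Theorem 7.7.6] therefore contains no factor that depends on the sign of $\eta$. It gives
$$I(y,\eta)\sim e^{-i\eta\gamma_*(y)}\sum_{j\ge1}b_j(y)\,\eta^{-j}\quad(\eta\to\pm\infty),\qquad b_1(y)=\ell^{-1/2}a_1(w).$$
The $b_j$ are smooth and compactly supported in the interval where $\gamma_*$ is defined. Elsewhere $I$ decays rapidly.

Term $j$ contributes a constant multiple of $b_j(y)(z-\gamma_*(y))^{j-1}1_{\{z\le\gamma_*(y)\}}$, plus a smooth function. The remainder after $m$ terms is $O(|\eta|^{-m-1})$ and each derivative costs at most one power of $\eta$, so it contributes a $\mathrm C^{m-1}$ function. This proves the regularity, and $b_1$ gives the jump. All these estimates are uniform over compact smooth families of nondegenerate phases. ∎

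### 2.3 Nonnegative Kernels

**PROPOSITION 1.** *Let $\phi$ displace a smooth edge set $\Gamma_1$ onto $\Gamma_2$, with $\|\tau\|_\infty<2s$. There exist smooth sharp images $\tilde f_i$ with edges $\Gamma_i$, and probability densities $h_i\in\mathrm C_c^\infty(B_s)$, such that $\tilde f_1*h_1=\tilde f_2*h_2$.*

*Proof.* Choose $\chi\in\mathrm C_c^\infty(B_s)$ equal to $1$ near the closed disc of radius $\|\tau\|_\infty/2$. Choose a nonnegative $\chi_1\in\mathrm C_c^\infty(B_s)$ equal to $1$ near the support of $\chi$. Put
$$k_\pm=\chi N_{\pm1/2}+M\chi_1 .$$

Let $h_0$ be a smooth probability density with a small enough support around $0$. Then $k_\pm*h_0\in\mathrm C_c^\infty(B_s)$, and $\chi_1*h_0=1$ on the supports of the bounded functions $(\chi N_{\pm1/2})*h_0$. For large $M$, both functions $k_\pm*h_0$ are thus nonnegative and nonzero.

By Lemma 1, $k_\pm-N_{\pm1/2}$ is smooth and all its derivatives are integrable. Take any smooth sharp image $g$ with edges $\Gamma_1$, and set
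$$\tilde f_1=k_-*k_+*g,\qquad \tilde f_2=k_+*k_+*g .$$
These functions have compact support, and they differ from $g$ and $U_1g$ by smooth functions. By Lemma 2, they are smooth sharp images with edges $\Gamma_1$ and $\Gamma_2$. They satisfy
$$\tilde f_1*(k_+*h_0)=\tilde f_2*(k_-*h_0).$$
Divide each kernel by its mass, and multiply the corresponding image by that mass. ∎

For any smooth edge set and any smooth odd $\phi$, the function $t\phi$ is a displacement when $t$ is small. Every smooth edge set is therefore ambiguous, in infinitely many independent ways and for arbitrarily small $s$.

## 3. GEOMETRY OF A BLURRED IMAGE

To prove the converse, we examine the identity $\tilde f_1*h_1=\tilde f_2*h_2$ near frequencies that tend to infinity in a given direction. Smooth kernels may be extremely small there, so these frequencies must be chosen with care.

### 3.1 High Frequencies of the Image

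**LEMMA 3.** *Let $\tilde f$ be a sharp image and let $\theta$ be a regular direction. Suppose that $|\xi_k|\to\infty$ and $\xi_k/|\xi_k|\to\theta$. Along a subsequence, for every $\zeta\in\mathbb R^2$,*
$$|\xi_k|^{3/2}\mathcal F\tilde f(\xi_k+\zeta)\to\hat\mu(\zeta),\qquad \mu=\sum_{x\in T_\Gamma(\theta)}c_x\delta_x,\qquad |c_x|^2=\frac{2\pi J(x)^2}{|\kappa(x)|}.$$

*Proof.* Green's formula in each component of $\mathbb R^2\setminus\Gamma$ gives, for fixed $\zeta$,
$$\mathcal F\tilde f(\xi+\zeta)=\frac{i}{|\xi|^2}\int_\Gamma(\xi\cdot n)\,J\,e^{-i\zeta\cdot x}e^{-i\xi\cdot x}\,d\sigma+O(|\xi|^{-2}).$$
For large $k$, the phase $\xi_k\cdot x$ has one critical point $x_k$ near each $x\in T_\Gamma(\theta)$, and no other. Extract a subsequence along which all the numbers $e^{-i\xi_k\cdot x_k}$ converge. The leading term of the stationary phase formula then gives the claim.

This leading term only needs $\mathrm C^2$ curves. Within distance $L|\xi_k|^{-1/2}$ of $x_k$, the rescaled integral converges to a truncated Fresnel integral. Van der Corput's lemma bounds the rest of a fixed neighborhood by $C|\xi_k|^{-1/2}/L$, and one integration by parts bounds the remaining arcs by $C/|\xi_k|$. One then lets $L\to\infty$. ∎

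### 3.2 High Frequencies of the Kernels

We use two classical facts [14]. A nonzero entire function $g$ of exponential type that is bounded on $\mathbb R$ satisfies
$$\int\frac{\big|\log|g(t)|\big|}{1+t^2}\,dt<\infty .$$
An entire function $g$ that is bounded in the upper half-plane satisfies
$$\log|g(i)|\le\frac1\pi\int\frac{\log|g(t)|}{1+t^2}\,dt .$$

**LEMMA 4.** *Let $h_1,h_2$ be nonzero integrable functions supported in $\overline B_r$, and let $\theta$ be a unit vector. There exist $m_k>0$ and $\xi_k$, with $|\xi_k|\to\infty$ and $\xi_k/|\xi_k|\to\theta$, such that*
$$\hat h_j(\xi_k+\zeta)/m_k\to\hat p_j(\zeta)\qquad(j=1,2,\ \zeta\in\mathbb R^2),$$
*where $p_1,p_2$ are distributions supported in $\overline B_r$ and not both zero.*

*Proof.* Put $G=\max(|\hat h_1|,|\hat h_2|)$, and normalize both kernels by the same factor so that $G\le1$. Fix $0<\eta<1/2$.

Since $\hat h_1$ is analytic and nonzero, there is a unit vector $\theta_\eta$ within $\eta$ of $\theta$ along which it does not vanish identically. The first fact and the divergence of $\int^\infty dR/(R\log R)$ give some $R\ge3/\eta$ such that
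$$G(R\theta_\eta)\ge e^{-\lambda\eta R},\qquad\text{where}\quad \lambda=\eta/\log R .$$

Let $\xi_\eta$ maximize $G(\xi)e^{-\lambda|\xi-R\theta_\eta|}$ over $\mathbb R^2$, and let $m_\eta=G(\xi_\eta)$. Comparison with $\xi=R\theta_\eta$ shows that
$$|\xi_\eta-R\theta_\eta|\le\eta R\qquad\text{and}\qquad m_\eta\ge e^{-\lambda R}.$$
Together with maximality and $G\le1$, this implies that the entire functions $P_j=\hat h_j(\xi_\eta+\cdot)/m_\eta$ satisfy
$$\log|P_j(\zeta)|\le\lambda\min(|\zeta|,R)\quad(\zeta\in\mathbb R^2),\qquad \max_j|P_j(0)|=1 .$$

For $a,b\in\mathbb R^2$, the function $z\mapsto e^{ir|b|z}P_j(a+zb)$ is bounded in the upper half-plane. The second fact gives
$$\log|P_j(a+ib)|\le r|b|+\frac\lambda\pi\int\frac{|a|+(1+|b|)\min(|t|,R)}{1+t^2}\,dt\le r|b|+C\eta\,(1+|a|+|b|),$$
because $\int\min(|t|,R)(1+t^2)^{-1}dt\le C\log R$.

Let $\eta\to0$. By Montel's theorem, a subsequence converges to entire functions bounded by $e^{r|b|}$, which do not both vanish at $0$. The Paley–Wiener–Schwartz theorem concludes the proof. ∎

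### 3.3 Identification Theorem

**PROPOSITION 2.** *Let $\tilde f_1,\tilde f_2$ be sharp images whose edges $\Gamma_1,\Gamma_2$ are resolved at scale $s$. Let $h_1,h_2$ be nonzero integrable functions with compact support in $B_s$. If $\tilde f_1*h_1=\tilde f_2*h_2$, then an odd $\mathrm C^2$ function $\phi$ with $\|\tau\|_\infty<2s$ displaces $\Gamma_1$ onto $\Gamma_2$. It is smooth if the edges are smooth.*

*Moreover, if $\theta$ is regular for both edge sets, then*
$$\ell(x)\,\frac{J_2(\Psi(x))^2}{J_1(x)^2}\quad\text{has the same value at all }x\in T_{\Gamma_1}(\theta). \tag{2}$$

*Proof.* Write $T_j=T_{\Gamma_j}$, and choose $r<s$ such that $\overline B_r$ contains the supports of both kernels.

*One direction.* Let $\theta$ be regular for both edge sets. Lemmas 4 and 3 turn the hypothesis into
$$\mu_1*p_1=\mu_2*p_2, \tag{3}$$
where $\mu_j$ has support exactly $T_j(\theta)$. A product of nonzero entire functions is nonzero, so both $p_1$ and $p_2$ are nonzero.

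Let $x_1$ maximize $x\cdot\theta$ on $\Gamma_1\cup\Gamma_2$. By symmetry we may assume that $x_1\in T_1(\theta)$. The other points of $T_1(\theta)$ are at least $4s$ away. Near $x_1+\overline B_r$, the left side of (3) is therefore a nonzero multiple of $p_1(\cdot-x_1)$. It follows that some $x_2\in T_2(\theta)$ satisfies $|x_2-x_1|\le2r$.

This point is within $2s$ of the supporting line of $\Gamma_2$ in direction $\theta$, so the other points of $T_2(\theta)$ are at least $4s$ away from it. All the remaining atoms of $\mu_1$ and $\mu_2$ are thus more than $2r$ away from both $x_1$ and $x_2$. Restricting (3) to a neighborhood of the two discs $x_j+\overline B_r$ gives
$$p_1(\cdot-x_1)=c\,p_2(\cdot-x_2),\qquad c\ne0 .$$
Put $\tau(\theta)=x_2-x_1$. Taking Fourier transforms and cancelling $\hat p_2$ in (3), we obtain
$$\hat p_1(\zeta)=c\,e^{-i\zeta\cdot\tau(\theta)}\hat p_2(\zeta),\qquad \mu_2=c\,\mu_1(\cdot-\tau(\theta)). \tag{4}$$
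In particular $T_2(\theta)=T_1(\theta)+\tau(\theta)$, with $|\tau(\theta)|\le2r$. This equality of finite sets determines $\tau(\theta)$, so $\tau$ is even.

*All directions.* Fix any $\theta_0$ and approach it by regular directions. For each of them, the translation by $\tau$ sends a highest point of $\Gamma_1$ to a highest point of $\Gamma_2$. Passing to a limit gives highest points $x_1,x_2$ in direction $\theta_0$, with $|x_2-x_1|\le2r$.

Their curvatures are nonzero, so they extend to $\mathrm C^1$ branches $x_j(\theta)\in T_j(\theta)$. For $\theta$ near $\theta_0$, compactness shows that $x_2(\theta)$ is the only point of $T_2(\theta)$ within distance $2r+2s<4s$ of $x_2$. When such a $\theta$ is regular, $x_1(\theta)+\tau(\theta)$ is a point of $T_2(\theta)$ within that distance. Hence
$$\tau(\theta)=x_2(\theta)-x_1(\theta).$$
Thus $\tau$ extends to an even $\mathrm C^1$ map on the circle, which is smooth if the edges are. It satisfies $\theta\cdot\tau'=0$, because each $x_j'(\theta)$ is tangent to its curve. The odd function $\phi=\theta\cdot\tau$ then has $\phi'=\theta^\perp\cdot\tau$. It is therefore $\mathrm C^2$, and $\tau=\phi\theta+\phi'\theta^\perp$.

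*The curves.* There is no straight segment, so the points whose normal is regular for both edge sets are dense in each $\Gamma_j$. By continuity, $\Psi$ maps $\Gamma_1$ into $\Gamma_2$ and preserves tangents. Its inverse is $x\mapsto x-\tau(n(x))$, so it is a diffeomorphism. Finally $|\kappa_1(x)|=\ell(x)|\kappa_2(\Psi(x))|$, and (2) follows by comparing the moduli of the atoms in (4). ∎

Propositions 1 and 2 together give the classification.

**THEOREM 1.** *Let $\Gamma_1,\Gamma_2$ be smooth edge sets that are resolved at scale $s$. The following statements are equivalent.*

1. *One has $\tilde f_1*h_1=\tilde f_2*h_2$ for some sharp images with edges $\Gamma_1,\Gamma_2$ and some nonzero integrable kernels with compact support in $B_s$.*
2. *The same holds with smooth sharp images and with kernels that are $\mathrm C^\infty$ probability densities.*
3. *A smooth odd function $\phi$ with $\phi^2+\phi'^2<4s^2$ displaces $\Gamma_1$ onto $\Gamma_2$.*

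For convex curves, the third statement says that the widths agree in every direction, and that points with the same outer normal are less than $2s$ apart.

An ambiguity of shape requires both an asymmetric kernel and a variable contrast, as the next result shows. The model of [2] allows both.

**COROLLARY 1.** *In the setting of Proposition 2, if both kernels are real and even, then $\Gamma_1=\Gamma_2$. If $|J_1|$ and $|J_2|$ are constant, then $\Gamma_2$ is a translate of $\Gamma_1$.*

*Proof.* In the first case $\hat p_1$ and $\hat p_2$ are real on $\mathbb R^2$, and (4) forces $\tau=0$. In the second case, apply (1) and (2) to a highest and a lowest point in a regular direction $\theta$. Their curvatures $\kappa_\pm$ are positive, and $1+\kappa_+e(\theta)=1-\kappa_-e(\theta)$. Hence $e=0$, and $\tau$ is constant. ∎

## 4. MINIMAX ESTIMATION OF THE SHARP IMAGE

### 4.1 A Bounded Class of Images

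Theorem 1 puts no bound on the derivatives of the images. Minimax risks are computed over bounded classes, where the ambiguity turns out to be much smaller than $s$.

Fix $\alpha>2$ and $A\ge1$. Here $\mathrm C^\alpha$ is the Hölder space with $\lceil\alpha\rceil-1$ derivatives. Let $\mathcal C_s$ be the set of pairs $(\tilde f,h)$, with $\tilde f=u1_K+v1_{K^c}$, that satisfy the following conditions.

- The set $K$ is a convex body. Its support function satisfies $\|H\|_{\mathrm C^\alpha}\le A$, and its radius of curvature $\rho=H+H''$ is at least $1/A$.
- The functions $u,v$ are supported in $\overline B_A$ and have $\mathrm C^\alpha(\mathbb R^2)$ norms at most $A$. The contrast $J=u-v$ satisfies $|J|\ge1/A$ on $\partial K$.
- The kernel $h$ is a probability density supported in $\overline B_s$, with mean zero and $\|s^2h(s\,\cdot)\|_{\mathrm C^\alpha}\le A$.

The condition on the mean removes the trivial ambiguity by translation. With $d_H$ the Hausdorff distance, the minimax risks are
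$$R_{\rm im}(\varepsilon,s)=\inf_{\tilde F}\sup_{\mathcal C_s}E\|\tilde F-\tilde f\|^2,\qquad R_{\rm edge}(\varepsilon,s)=\inf_{\hat K}\sup_{\mathcal C_s}E\,d_H(\hat K,K),$$
where the estimators depend on $Y=\tilde f*h+\varepsilon W$. From now on, constants depend only on $\alpha$ and $A$, and $s$ is small enough.

### 4.2 A Disc and a Curve of Constant Width

**PROPOSITION 3.** *If $A\ge A_0(\alpha)$, then $\mathcal C_s$ contains two pairs with the same blurred image such that*
$$d_H(K_1,K_2)=s^{\alpha+1}\qquad\text{and}\qquad\|\tilde f_1-\tilde f_2\|^2\ge cs^{\alpha+1}.$$

*Proof.* Let $K_1$ be the unit disc, and take $\tilde f_1=1_{K_1}$, $\phi=\cos3\vartheta$ and $t=s^{\alpha+1}$. The function $t\phi$ displaces $\partial K_1$ onto the boundary of the body $K_2$ with support function $1+t\cos3\vartheta$. This body has constant width $2$, and $d_H(K_1,K_2)=t$.

Fix three smooth, radial, nonnegative functions:

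- $h_*$ has mass $1$ and is supported in $B_{1/8}$;
- $\chi$ equals $1$ on $B_{1/8}$ and is supported in $B_{1/4}$;
- $\chi_1$ equals $1$ on $B_{1/2}$ and is supported in $B_{5/8}$.

Define
$$h_2=s^{-2}h_*(\cdot/s),\qquad k=\chi(\cdot/s)N_t+Mts^{-3}\chi_1(\cdot/s).$$

Since $|e^{-it\Phi(\xi)}-1|\le t|\xi|$, we have $\|N_t*h_2-h_2\|_\infty\le Cts^{-3}$. Lemma 1 gives $\|(1-\chi(\cdot/s))N_t\|_1\le Ct/s$. Consequently
$$(\chi(\cdot/s)N_t)*h_2\ \ge\ h_2-Cts^{-3}.$$
The left side is supported in $B_{3s/8}$, where $\chi_1(\cdot/s)*h_2=1$. We can thus fix $M$, independently of $s$, so that $k*h_2\ge0$.

By Lemma 1 again, $k=N_t+g$ with
$$\|\partial^\nu g\|_1\le C_\nu\,t\,s^{-1-|\nu|}. \tag{5}$$
In particular $|\hat k|=1+O(t/s)$ uniformly, and $m=\hat k(0)=1+O(t/s)$. Set
$$h_1=m^{-1}k*h_2,\qquad \tilde f_2=m^{-1}k*\tilde f_1 .$$
Then $\tilde f_1*h_1=\tilde f_2*h_2$.

The kernel $h_1$ is a probability density supported in $B_s$. Its mean is zero because it is invariant under the rotation of angle $2\pi/3$. Its rescaled $\mathrm C^\alpha$ norm is bounded because $|\hat h_1|\le2|\hat h_2|$.

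The image $\tilde f_2=m^{-1}(U_t\tilde f_1+g*\tilde f_1)$ is supported in $B_2$. By (5), $\|g*\tilde f_1\|_{\mathrm C^\alpha}\le Cts^{-1-\alpha}=C$. By Lemma 2, $U_t\tilde f_1$ is uniformly smooth on each side of $\partial K_2$, with a jump close to $1$. Both pieces extend across this uniformly smooth curve with bounded norms, so both pairs belong to $\mathcal C_s$ for large $A$.

Finally, in a fixed sector around $\vartheta=0$, the body $K_2$ contains all points of radius at most $1+t/2$. Compare the points of radii $1-\sigma$ and $1+\sigma$ on a ray of this sector, for $0<\sigma<t/2$. The values of $\tilde f_1$ differ by $1$, and those of $\tilde f_2$ by $O(t)$. Hence $|\tilde f_1-\tilde f_2|\ge1/3$ at one of the two points, which gives $\|\tilde f_1-\tilde f_2\|^2\ge ct$. ∎

This ambiguity does not come from frequencies erased by the blur. The proof only needs $h_*$ to have a large finite smoothness. One may take a Wendland function [15], whose Fourier transform is bounded below by a multiple of a power of $1+|\xi|$. Both kernels then have such a lower bound, since $|\hat h_1|\ge|\hat h_2|/2$.

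### 4.3 Size of the Ambiguity

**PROPOSITION 4.** *Two pairs of $\mathcal C_s$ with the same blurred image satisfy*
$$d_H(K_1,K_2)\le Cs^{\alpha+1}\qquad\text{and}\qquad\|\tilde f_1-\tilde f_2\|^2\le Cs^{\alpha+1}.$$

*Proof.* Apply Proposition 2 at scale $2s$. The function $\phi=H_2-H_1$ is odd, and $d=d_H(K_1,K_2)=\|\phi\|_\infty$ is less than $4s$. Define
$$q=\max\Big(\sup_{K_1}|u_2-u_1|,\ \sup_{K_1^c}|v_2-v_1|\Big),\qquad D=d/s+q+s^\alpha .$$
We prove that $D\le Cs^\alpha$.

Let $\psi$ be a fixed smooth radial probability density supported in $B_1$, rescaled to $B_s$. Put
$$k=\psi*h_2,\qquad w=\psi*(h_1-h_2),\qquad \omega=s^2\|w\|_\infty .$$
Both $k$ and $w$ are supported in $B_{2s}$. The first is a probability density bounded by $Cs^{-2}$. The second has zero mass and zero first moments. The hypothesis gives
$$w*\tilde f_1=k*(\tilde f_2-\tilde f_1), \tag{6}$$
where
$$\tilde f_2-\tilde f_1=(u_2-u_1)1_{K_1}+(v_2-v_1)1_{K_1^c}+J_2(1_{K_2}-1_{K_1}). \tag{7}$$
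The symmetric difference of $K_1$ and $K_2$ lies within distance $d$ of $\partial K_1$. Its area in a disc of radius $2s$ is at most $Csd$. Hence $\|w*\tilde f_1\|_\infty\le CD$.

*Step 1: the kernels are close.* Let $x_0\in\partial K_1$ have outer normal $\theta$. On the disc $x_0+B_{9s}$, the image $\tilde f_1$ differs from
$$v_1(x_0)+J_1(x_0)1_{\{(x-x_0)\cdot\theta\le0\}}$$
by $O(s^3)$ in $\mathrm L^1$. For $|t|\le7s$, it follows that
$$(w*\tilde f_1)(x_0+t\theta)=J_1(x_0)\,b_\theta(t)+O(s\omega),\qquad b_\theta(t)=\int_{x\cdot\theta\ge t}w(x)\,dx. \tag{8}$$
The moment conditions on $w$ imply that $b_\theta$ is supported in $[-2s,2s]$ and has integral zero. Equation (8) gives $|b_\theta|\le C(D+s\omega)$.

Every direction is a normal of $\partial K_1$, and $\hat w(\lambda\theta)=-i\lambda\hat b_\theta(\lambda)$. Therefore
$$|\hat w(\xi)|\le Cs|\xi|\,(D+s\omega).$$
We also have $|\hat w(\xi)|\le2|\hat\psi(\xi)|\le C_m(s|\xi|)^{-m}$ for every $m$. Use the first bound for $s|\xi|\le s^{-1/6}$ and the second one elsewhere, with $m\ge6\alpha+2$. Fourier inversion gives
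$$\omega\le Cs^{-1/2}(D+s\omega)+Cs^\alpha .$$
For small $s$, this implies
$$s\omega\le C\sqrt s\,D. \tag{9}$$

*Step 2: the regular parts are close.* Put $g=u_2-u_1$. If $x+B_{7s}\subset K_1$, then $x+B_{2s}\subset K_1\cap K_2$, and (6) gives
$$(k*g)(x)=(w*u_1)(x)=O(s\omega).$$
Since $\rho_1\ge1/A$, the body $K_1$ is a union of closed discs of any given radius up to $1/A$. Each of its points is thus within $7s$ of such an $x$, and
$$\sup_{K_1}|g|\le Cs\omega+Cs\sup_{K_1}|\nabla g| .$$
On a disc $\Delta$ of radius $Ls\le1/A$, Taylor's formula and the equivalence of norms on polynomials give
$$Ls\sup_\Delta|\nabla g|\le C\sup_\Delta|g|+C(Ls)^\alpha,$$
with $C$ independent of $L$. For a large fixed $L$, the gradient term can therefore be absorbed in the left side, at the cost of $Cs^\alpha$.

The same argument applies to $v_2-v_1$ outside $K_1$, by moving along outer normals. With (9), we obtain
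$$q\le C(\sqrt s\,D+s^\alpha). \tag{10}$$

*Step 3: the displacement varies slowly.* For $x\in\partial K_1$, we have $|J_2(\Psi(x))-J_1(x)|\le2q+C\|\tau\|_\infty$. At the two points with outer normals $\theta$ and $-\theta$, the factor $\ell$ equals
$$1+\frac{e(\theta)}{\rho_1(\theta)}\qquad\text{and}\qquad1-\frac{e(\theta)}{\rho_1(-\theta)} .$$
These factors are bounded, and the jumps are bounded above and below in modulus. Relation (2) thus gives
$$\|\phi+\phi''\|_\infty\le C(q+d+\|\phi'\|_\infty).$$
Landau's inequality $\|\phi'\|_\infty\le\eta\|\phi''\|_\infty+C_\eta d$, with a small $\eta$, yields
$$\|\phi''\|_\infty\le C(q+d)\le CD. \tag{11}$$

*Step 4: the edges are close.* Since $\phi$ is odd, there is a direction $\theta$ with $\phi(\theta)=d$ and $\phi'(\theta)=0$. Let $x_0\in\partial K_1$ have outer normal $\theta$. The point of $\partial K_2$ with this normal is $x_0+d\theta$.

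Take $x_0$ as origin and $\theta$ as vertical axis. The two edges are locally concave graphs $\gamma_1,\gamma_2$. At an abscissa $|y|\le2s$, their outer normals $\theta_1,\theta_2$ are within $Cs$ of $\theta$. The definition of the support functions gives
$$\frac{\phi(\theta_2)}{\theta\cdot\theta_2}\ \le\ \gamma_2(y)-\gamma_1(y)\ \le\ \frac{\phi(\theta_1)}{\theta\cdot\theta_1}.$$
By (11), $\gamma_2(y)-\gamma_1(y)=d+O(s^2D)$.

Integrate (6) along the segment $x_0+t\theta$, $|t|\le7s$. By (8) and $\int b_\theta=0$, the left side gives $O(s^2\omega)$. By (7), the right side gives
$$O(sq)+\iint k(y,z)\int_{\gamma_1(-y)}^{\gamma_2(-y)}J_2(-y,t)\,dt\,dy\,dz=J_2(x_0)\,d+O(sq+s^2D).$$
Since $|J_2(x_0)|\ge1/(2A)$, we get
$$d/s\le C(s\omega+q+sD).$$

With (9) and (10), this shows that $D\le C(\sqrt s\,D+s^\alpha)$, so $D\le Cs^\alpha$ for small $s$. Hence $d\le Cs^{\alpha+1}$, and (7) gives $\|\tilde f_1-\tilde f_2\|^2\le C(q^2+d)\le Cs^{\alpha+1}$. ∎

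### 4.4 Estimation Theorem

**THEOREM 2.** *Let $\alpha>2$ and $A\ge A_0(\alpha)$. There exist $c,C,s_0>0$ such that, for $0<s\le s_0$, each of the risks $R=R_{\rm im}$ and $R=R_{\rm edge}$ over $\mathcal C_s$ satisfies*
$$R(\varepsilon,s)\ge c\,s^{\alpha+1}\quad\text{for all }\varepsilon\ge0,\qquad\qquad\limsup_{\varepsilon\to0}R(\varepsilon,s)\le C\,s^{\alpha+1}.$$
*If the kernel is known, both risks tend to zero with $\varepsilon$. If it is only known to be even, $R_{\rm edge}$ tends to zero.*

*Proof.* The two pairs of Proposition 3 give the same law to $Y$. The triangle inequality yields
$$R_{\rm im}\ge\tfrac14\|\tilde f_1-\tilde f_2\|^2\qquad\text{and}\qquad R_{\rm edge}\ge\tfrac12d_H(K_1,K_2).$$

For the upper bound, the class is compact for the $\mathrm C^2$ convergence of $(u,v,H,h)$. The set $K$, and the images $\tilde f$ and $f$ in $\mathrm L^2$, depend continuously on these data. The blurred images thus form a compact subset of $\mathrm L^2$. Projecting $Y$ on subspaces of slowly increasing dimension gives an estimator $F$ with $\sup E\|F-f\|^2\to0$.

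Select, in a finite net of the class whose mesh tends to zero, the pair whose blurred image is closest to $F$. This blurred image converges to $f$ in probability, uniformly over the class. Both losses are bounded. By compactness, the largest loss between pairs with $\|f_1-f_2\|\le\eta$ tends, as $\eta\to0$, to the largest loss between pairs with $f_1=f_2$. Proposition 4 bounds the latter by $Cs^{\alpha+1}$.

When the kernel is known, this last loss is zero, because $\hat h$ is nonzero on a dense set. For even kernels, the edge loss is zero by Corollary 1. ∎

The bandlet estimator of [2] therefore converges to the blurred image on a class where no estimator converges to the edge or to the sharp image. Theorem 2 gives the level at which these two risks stop decreasing, but not the speed in $\varepsilon$ at which they reach it. Its upper bound is proved for one convex edge only, and Theorem 1 does not cover corners, crossings or straight segments.
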